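# Exact Surrogate Maximization in PPO-MPPI: Log-Star Rates with Fixed Covariance and Stalling with Learned Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-MPPI and SPO-MPPI are sampling-based planners that reuse rollouts by maximizing a proximal surrogate of a free energy. Wang, Sharifi and Fazlyab proved an $O(1/K)$ stationarity rate for population PPO-MPPI with exact maximization and a fixed Gaussian covariance. We determine how far this conclusion can be strengthened on a given cost, and show that the restriction on the covariance cannot be dropped.

With fixed covariance and any measurable cost that is bounded below, every limit point of this iteration is a local minimizer. If the cost at infinity exceeds the initial free energy, the iterates converge. Unless they terminate, they then need $\log^*(1/\delta)\pm O(1)$ iterations to reach accuracy $\delta$, with an instance-dependent constant.

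When the covariance is optimized too, both methods stall, for every clipping range and penalty weight. Started with small variance at a non-stationary point of a smooth cost that is bounded below, they shrink the variance geometrically while the gradient stays away from zero. This holds for isotropic covariances, for diagonal covariances where no partial derivative vanishes, and for full covariances when the cost depends on one linear form. It persists with high probability for large finite batches within a large trust region. In one dimension, as the initial standard deviation $\sigma_0$ and then the surrogate parameter $\epsilon$ tend to zero, the total distance traveled by the population iteration is asymptotic to $\sigma_0\sqrt{6\log(1/\epsilon)}$ for PPO-MPPI and to $40\sigma_0/(9\sqrt{2\pi}\,\epsilon)$ for SPO-MPPI.

## 1 Introduction

Sampling-based model predictive control, including model predictive path integral (MPPI) control (Williams et al., 2017), improves a distribution over control sequences using simulated rollouts. Because rollouts are expensive, Wang et al. (2026b) proposed to reuse each batch through the surrogates of proximal policy optimization (PPO; Schulman et al., 2017) and simple policy optimization (SPO; Xie et al., 2024). Their monotonic improvement guarantee holds for general proposal families. Their convergence theorem is narrower. It concerns exact maximization of the population PPO surrogate over Gaussians with fixed covariance, and it concludes that the smallest squared gradient norm in $K$ iterations is $O(1/K)$.

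Two improvements suggest themselves. First, the theorem promises no more than gradient descent does, although each iteration solves an entire optimization problem. Second, PPO is often run with a learned variance, and optimizing the covariance can only raise the surrogate value attained in a step. This leads to our question: *How much stronger can the conclusion be made, and does it survive when the covariance is learned?*

We answer both parts. Our contributions are the following.

- **Local optimality and the exact asymptotic rate.** With fixed covariance, exact population PPO-MPPI can accumulate only at local minimizers. If the cost at infinity exceeds the initial free energy, it reaches accuracy $\delta$ in $\log^*(1/\delta)+O(1)$ iterations. A matching lower bound holds for every such run that does not terminate. No smoothness of the cost or nondegeneracy of the minimizer is needed, but the constants depend on the instance (Theorem 2).

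- **Stalling with learned covariance.** For a linear advantage, every maximizer of either surrogate reduces the variance along the slope (Proposition 4). Hence, for smooth costs, small initial variance and the covariance classes of Assumption 1, both methods stop at non-stationary points. The same happens with high probability for large finite batches within a large trust region (Theorem 5).

- **The exact stalling distance.** In one dimension, for vanishing initial variance and small $\epsilon$, we compute the distance traveled by the population iteration, including its leading constant (Theorem 7). Tightening the PPO clip increases this distance only as $\sqrt{\log(1/\epsilon)}$.

### 1.1 Related Work

The closest result is Theorem 4 of Wang et al. (2026b). It builds on the interpretations of MPPI as preconditioned gradient descent (Fazlyab et al., 2026) and as expectation–maximization (Wang et al., 2026a). The latter gives stationary limit points and a local linear rate at nondegenerate solutions. For PPO with gradient steps on reused data, Döring et al. (2026) bound gradient norms when the scores are bounded and Lipschitz. Our fixed-covariance analysis uses two older ideas. Analyticity forces descent methods to converge (Absil et al., 2005), and proximal penalties that are flatter than a quadratic give superlinear rates (Kort and Bertsekas, 1976).

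Premature shrinkage of the PPO variance was observed experimentally by Hämäläinen et al. (2020), and Hsu et al. (2020) describe other failures of clipped Gaussian policies. We know of no published proof that the shrinkage prevents convergence. For Gaussian estimation-of-distribution algorithms with truncation selection, it is known that the variance decays geometrically on a slope and the mean travels a finite distance (González et al., 2002; Grahl et al., 2005). We borrow that geometric-series argument. In their setting the update has a closed form. Here it is the maximizer of a nonconcave surrogate, and the main work is to locate that maximizer.

## 2 Background and Problem Formulation

Let $J:\mathbb R^d\to\mathbb R$ be a measurable trajectory cost that is bounded below, and let $\tau>0$. For the proposal $\pi_\theta=\mathcal N(m,\Sigma)$ with $\theta=(m,\Sigma)$, the free energy is
$$V(\theta)=-\tau\log Z(\theta),\qquad Z(\theta)=\mathbb E_{\pi_\theta}\big[e^{-J(u)/\tau}\big].$$
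At iteration $k$, write $\pi_k=\pi_{\theta_k}$, $Z_k=Z(\theta_k)$, $r_\theta=\pi_\theta/\pi_k$ and $A_k=e^{-J/\tau}/Z_k-1$. The performance-difference identity of Wang et al. (2026b) states that
$$L_k(\theta):=\mathbb E_{\pi_k}[r_\theta A_k]=Z(\theta)/Z_k-1. \tag{1}$$
With $x^\pm=\max\{\pm x,0\}$, both of their surrogates have the form
$$L_k^{\rm prox}(\theta)=\mathbb E_{\pi_k}[\ell(r_\theta,A_k)],\qquad \ell(r,A)=A^+f_+(r)-A^-f_-(r),$$
where
$$\text{PPO: } f_+=\min\{r,1+\epsilon_+\},\ \ f_-=\max\{r,1-\epsilon_-\};\qquad \text{SPO: } f_\pm=r\mp\frac{(r-1)^2}{2\epsilon}.$$
We allow any $\epsilon_+>0$, $\epsilon_-\in(0,1)$ and $\epsilon>0$. The original PPO-MPPI has $\epsilon_+=\epsilon_-=\epsilon$.

In both cases $\ell$ is continuous, concave in $r$ and positively homogeneous in $A$. For a constant $\bar r$,
$$\ell(r,A)\le rA,\qquad \ell(r,A)\le A^+\min\{r,\bar r\}. \tag{2}$$

The *population iteration* takes $\theta_{k+1}$ to be a global maximizer of $L_k^{\rm prox}$ over a set $\Theta_k\ni\theta_k$. We assume that a maximizer exists, which Lemma 8 guarantees for closed $\Theta_k$. By (1) and (2), $V(\theta_k)$ is nonincreasing.

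The *sampled iteration* draws $N$ fresh rollouts $u_i\sim\pi_k$ and sets $w_i=e^{-J(u_i)/\tau}$, with average $\bar w$. It takes a measurable maximizer of $\frac1N\sum_i\ell(r_\theta(u_i),w_i/\bar w-1)$ over $\Theta_k$.

We write $\varphi$ for the standard normal density, $\varphi_0=(2\pi)^{-1/2}$, and $Q$ for the scalar Gaussian upper tail. The iterated logarithm $\log^*x$ counts how many logarithms are needed to bring $x$ to at most $1$.

## 3 Convergence with Fixed Covariance

In this section the surrogate is PPO and only the mean $m$ is optimized. After a linear change of variables, $\Sigma=I$. Put
$$G=\sup e^{-J/\tau},\quad \lambda_+=\log(1+\epsilon_+),\quad \lambda_-=-\log(1-\epsilon_-),\quad \lambda=\min\{\lambda_+,\lambda_-\}.$$
The clipping error is $E_k(h)=L_k(m_k+h)-L_k^{\rm prox}(m_k+h)$. Wang et al. (2026b, Lemma 3) bound it by $O(\|h\|^2)$. It is in fact smaller than every power of $\|h\|$.

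**Lemma 1 (Flat clipping error).** *For $0<\|h\|\le\sqrt\lambda$,*
$$0\le Z_kE_k(h)\le G\exp\!\big(-\lambda^2/(8\|h\|^2)\big).$$

The function $Z$ is real analytic, however rough $J$ is. A flat error therefore cannot hide a descent direction of any order.

**Theorem 2 (Local optimality and the log-star rate).** *Run population PPO-MPPI with fixed covariance, where each $\Theta_k$ contains the ball of a fixed radius $a>0$ about $m_k$.*

*(a) Every limit point of $(m_k)$ is a local minimizer of $V$.*

*Suppose further that $\liminf_{\|u\|\to\infty}J(u)>V(m_0)$.*

*(b) The iterates converge to a local minimizer $m^\star$, and*
$$K(\delta):=\min\{k:V(m_k)-V(m^\star)\le\delta\}\le\log^*(1/\delta)+O(1).$$

*(c) Either $m_k=m^\star$ for all large $k$, or $K(\delta)\ge\log^*(1/\delta)-O(1)$. The second alternative holds whenever $J$ is even, $\Theta_k=\mathbb R^d$ and $m^\star=0\ne m_0$.*

*The $O(1)$ terms depend on the instance and the run, but not on $\delta$.*

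The proof also gives $\|\nabla V(m_k)\|^2=O(V(m_k)-V(m^\star))$. On a given instance, the $O(1/K)$ bound therefore improves to the reciprocal of an exponential tower of height $K-O(1)$. By part (c), only the additive constant in that height can be improved.

**Remark 3 (Comparison with MPPI and SPO-MPPI).** Part (a) fails for both of these methods. Every stationary point is a fixed point of population MPPI. For SPO-MPPI, let $m_k$ be stationary and let $J$ not be almost everywhere constant. Then $L_k(m_k+h)\le C\|h\|^2$. The penalty $\mathbb E[|A_k|(r-1)^2]$ is positive for $h\ne0$ and has a positive definite Hessian at $0$, so it is at least $c\|h\|^2$ for $\|h\|\le a$. If $\Theta_k$ is this ball and $\epsilon<c/(2C)$, SPO-MPPI stays at $m_k$, even when $m_k$ is a strict local maximizer of $V$.

## 4 Stalling with Learned Covariance

We now let the covariance vary in a class $\mathcal S$, and take
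$$\Theta_k=\{(m,\Sigma):\ \Sigma\in\mathcal S,\ D_{\rm KL}(\pi_\theta\|\pi_k)\le\Delta\},\qquad \Delta\in(0,\infty].$$
The value $\Delta=\infty$ means that there is no trust region.

### 4.1 One Update on a Slope

In coordinates $z$ where $\pi_k=\varphi$, a candidate is a Gaussian $q=\mathcal N(\mu,S)$ with ratio $r_q=q/\varphi$. Define
$$\mathcal L_A(q)=\mathbb E_\varphi[\ell(r_q(z),A(z))].$$
For a narrow proposal on a smooth slope, the advantage is nearly a multiple of one coordinate $z_1$. Let $F(q)$ denote $\mathcal L_A(q)$ for $A(z)=z_1$.

**Proposition 4 (Maximizers shrink the variance).** *For either surrogate, all parameter values and every $d$, there is a Gaussian $q^\circ$ with covariance $s^2I$, $s<1$, such that*
$$F(q^\circ)>F_{\rm sh}:=\sup\{F(\mathcal N(\mu,S)):S_{11}\ge1\}>0.$$

The surrogate favors a ratio that crosses $1$ where the advantage changes sign, which is at the old mean. Under a pure translation, the ratio crosses $1$ halfway between the two means. Narrowing the proposal moves the crossing back. Proposition 4 shows that this effect wins even when the upper clipping threshold is arbitrarily large.

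### 4.2 Non-Stationary Limits

**Assumption 1.** The cost has a $\Lambda$-Lipschitz gradient, and $g=\nabla J(m_0)\ne0$. Put $e=g/\|g\|$. The class $\mathcal S\ni\Sigma_0$ consists of positive definite matrices and is closed under positive scaling. There are an orthogonal projection $\Pi$ and a number $\kappa\ge1$ such that
$$J(u)=J(\Pi u)\ \text{ for all }u,\qquad \|\Pi\Sigma\Pi\|\le\kappa^2\,e^\top\Sigma e\ \text{ for all }\Sigma\in\mathcal S.$$

The last condition holds in three standard cases.

| Covariance class | Further condition | $\Pi$ | $\kappa$ |
|---|---|---|---|
| Isotropic | None | $I$ | $1$ |
| Diagonal | No entry of $g$ vanishes | $I$ | $1/\min_i\lvert e_i\rvert$ |
| Full | $J$ depends only on $e^\top u$ | $ee^\top$ | $1$ |

Let $\sigma_k=(e^\top\Sigma_ke)^{1/2}$. We consider initial proposals that satisfy
$$\sigma_0\le\eta\,\min\Big\{\frac{\tau}{\|g\|},\ \frac{\|g\|}{\Lambda\kappa^2}\Big\}. \tag{3}$$

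**Theorem 5 (Stalling).** *Fix $d$ and either surrogate, with any parameter values. There is $\Delta_0<\infty$ such that the following statements hold under Assumption 1.*

*(a) There are $\eta,C>0$ and $\gamma\in(0,1)$, depending only on $d$ and the surrogate, with this property. If $\Delta\in[\Delta_0,\infty]$ and (3) holds, the population iteration satisfies $\sigma_k\le\gamma^k\sigma_0$ and*
$$\sum_{k\ge0}\sigma_k\le C\sigma_0,\qquad \sum_{k\ge0}\|\Pi(m_{k+1}-m_k)\|\le C\kappa\sigma_0,\qquad \inf_k\|\nabla_mV(\theta_k)\|\ge\frac{\|g\|}2. \tag{4}$$

*(b) For finite $\Delta\ge\Delta_0$ and $\alpha\in(0,1)$, there are $\eta,C,N_0$, depending also on $\Delta$ and $\alpha$, with this property. If $N\ge N_0$ and (3) holds, the sampled iteration satisfies (4) with probability at least $1-\alpha$.*

Thus $\Pi m_k$ converges to a point within $O(\kappa\sigma_0)$ of its start, and $V(\theta_k)$ converges to the cost at that point. In part (b), one fixed batch size and one event cover all iterations.

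**Remark 6 (Variance floors).** For bounded costs and symmetric clipping, the constant in the descent inequality of Wang et al. (2026b, Theorem 4) does not depend on $\Sigma$. Their proof therefore still gives $\sum_k\nabla_mV(\theta_k)^\top\Sigma_k\nabla_mV(\theta_k)<\infty$. Theorem 5 shows that this sum can be finite because the covariance collapses. A floor $\Sigma_k\succeq\sigma_{\min}^2I$ restores $\nabla_mV(\theta_k)\to0$.

### 4.3 The Distance Traveled

**Theorem 7 (Stalling distance).** *Consider the population iteration under Assumption 1 with $\Delta=\infty$. Let $d=1$, or let the covariance be full and $J$ depend only on $e^\top u$. Put $R=\lim_k e^\top(m_0-m_k)/\sigma_0$. Then, as $\epsilon\to0$, both $\liminf_{\sigma_0\to0}R$ and $\limsup_{\sigma_0\to0}R$ equal*
$$(1+o(1))\sqrt{6\log(1/\epsilon)}\quad\text{for PPO with }\epsilon_+=\epsilon_-=\epsilon,$$
*and*
$$(1+o(1))\,\frac{40}{9\sqrt{2\pi}\,\epsilon}\quad\text{for SPO}.$$

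In both methods, a step of $\mu$ standard deviations removes a fraction of order $\mu^2$ of the variance, so the total distance has order $1/\mu$. SPO takes steps of order $\epsilon$. Exact PPO takes steps of order $1/\sqrt{\log(1/\epsilon)}$, which explains its much shorter reach.

## 5 Examples

### 5.1 A Bounded Unimodal Cost

Let $J(u)=1-e^{-u^2/2}$ on $\mathbb R$. This cost meets the boundedness assumption of Wang et al. (2026b). The weight $w=e^{-J/\tau}$ is even and strictly decreasing on $(0,\infty)$. If $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$, then
$$\partial_mZ=\int_0^\infty w'(u)\,[\varphi_\sigma(u-m)-\varphi_\sigma(u+m)]\,du,$$
which vanishes only at $m=0$. Also, $J(u)\to1>V(m_0)$ as $|u|\to\infty$.

Start population PPO-MPPI at any $m_0\ne0$, with small $\sigma_0$ and no trust region. With the variance frozen, it converges to the global minimizer, and $K(\delta)=\log^*(1/\delta)\pm O(1)$. With the variance optimized, it never leaves an $O(\sigma_0)$ neighborhood of $m_0$.

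### 5.2 Quadratic Costs with Prescribed Tuning

Fix any $\tau$ and $\Sigma_0=\sigma_0^2I$, and learn a diagonal covariance. For $\rho\ge d\sigma_0/\eta$, take
$$J(u)=\frac{\eta\tau}{2\sigma_0\rho}\|u\|^2,\qquad m_0=\frac{\rho}{\sqrt d}(1,\dots,1).$$
Condition (3) holds with $\kappa=\sqrt d$, so the mean moves at most $C\sqrt d\,\sigma_0$. The limiting suboptimality is asymptotic to $\eta\tau\rho/(2\sigma_0)$ as $\rho\to\infty$, and is therefore unbounded. In contrast, population MPPI with moment matching produces $\pi_k\propto\pi_0e^{-kJ/\tau}$ here and converges to the minimizer.

## 6 Conclusion

With fixed covariance and a cost that is high enough at infinity, exact population PPO-MPPI reaches a local minimizer at a log-star rate, and this rate is exact. Learning the covariance without a floor can destroy even first-order stationarity, for both surrogates and all parameter values.

Our results concern exact maximization at a fixed planning state. They do not bound the cost of that maximization or cover a fixed number of inner gradient steps. Whether a full covariance stalls on general strongly convex costs in dimension $d\ge2$ remains open.

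## Appendix

We differentiate PPO surrogates under the expectation several times. This is justified by dominated convergence. The integrands are locally Lipschitz in the Gaussian parameters, with integrable Lipschitz constants. The sets $\{r=1\pm\epsilon_\pm\}$ are null, because $\log r$ is either a nonconstant polynomial or zero.

### A.1 Proof of Lemma 1

With $z=u-m_k$, we have $\log r=h^\top z-\|h\|^2/2$ and
$$E_k(h)=\mathbb E_{\pi_k}\big[A_k^+(r-1-\epsilon_+)^++A_k^-(1-\epsilon_--r)^+\big]. \tag{5}$$
Since $Z_k|A_k|\le G$,
$$Z_kE_k(h)\le G\,\pi_{m_k+h}(\log r>\lambda)+G\,\pi_k(\log r<-\lambda).$$
Both probabilities equal $Q(\lambda/\|h\|-\|h\|/2)$, which is at most $Q(\lambda/(2\|h\|))$. The claim follows from $Q(x)\le\frac12e^{-x^2/2}$. ∎

### A.2 Proof of Theorem 2

We use two facts about a real-analytic function $f$ on $\mathbb R^d$ (Łojasiewicz, 1965; Bierstone and Milman, 1988).

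- *Curve selection.* If $x$ lies in the closure of $\{f>0\}$, there is an analytic curve $x(t)$ with $x(0)=x$ and $f(x(t))>0$ for small $t>0$.
- *Distance inequality.* If $f$ has a zero, then on each compact set $\operatorname{dist}(x,\{f=0\})^\omega\le C|f(x)|$ for some $C,\omega>0$.

As the Gaussian convolution of a bounded function, $Z$ is real analytic, with $\|\nabla Z\|\le G$ and $\|\nabla^2Z\|\le2G$. Let $Z_\infty=\lim Z_k$, $\Gamma_k=Z_\infty-Z_k$ and $h_k=m_{k+1}-m_k$. By (1), (2), the optimality of $m_{k+1}$ and Lemma 1,
$$Z_{k+1}\ge Z(m_k+h)-G\,e^{-\lambda^2/(8\|h\|^2)}\qquad\text{for }0<\|h\|\le\min\{a,\sqrt\lambda\}. \tag{6}$$

*Part (a).* A limit point $m^\star$ has $Z(m^\star)=Z_\infty$. Passing to the limit in (6) gives
$$Z(m^\star+h)-Z(m^\star)\le Ge^{-\lambda^2/(8\|h\|^2)}$$
for all small $h\ne0$. Suppose $m^\star$ is not a local maximizer of $Z$. Curve selection gives an analytic $h(t)$ with $\|h(t)\|\le Ct$ along which the left side is positive for small $t>0$. Being analytic in $t$, the left side is then at least $ct^j$ for some $c>0$ and integer $j$. This contradicts the last display as $t\to0$.

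*Part (b).* The extra hypothesis gives $\limsup_{\|m\|\to\infty}Z(m)<Z_0$, so $(m_k)$ is bounded. It also gives $R_0,c_0>0$ such that
$$A_k(m_k+z)\le-c_0\qquad\text{for all }k\text{ and }\|z\|\ge R_0. \tag{7}$$
Apply the distance inequality to $Z-Z_\infty$, and in (6) let $m_k+h$ be a nearest zero of this function. For large $k$ with $\Gamma_k>0$, we get
$$\Gamma_{k+1}\le G\exp(-c\,\Gamma_k^{-2/\omega}). \tag{8}$$
Hence $y_k=\Gamma_k^{-1/\omega}\in(0,\infty]$ eventually satisfies $y_{k+1}\ge e^{y_k}$. The free-energy gap is comparable to $\Gamma_k$, and $\log^*(Cx^\beta)=\log^*x+O(1)$ for fixed $C,\beta>0$. This gives the upper bound on $K(\delta)$.

It remains to prove that the iterates converge. Since $L_k^{\rm prox}(m_{k+1})\ge0$, we have $E_k(h_k)\le L_k(m_{k+1})\le\Gamma_k/Z_0$. Suppose $h_k\ne0$, and put $t_k=\max\{R_0,(1+\lambda_-)/\|h_k\|\}$. On the half-space $h_k^\top z\le-t_k\|h_k\|$, we have $A_k\le-c_0$ and $r\le(1-\epsilon_-)/2$. Thus (5) gives
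$$Q(t_k)\le C\,\Gamma_k. \tag{9}$$
It follows that $h_k=0$ when $\Gamma_k=0$. Otherwise $\|h_k\|\le C/\sqrt{\log(1/\Gamma_k)}$ for large $k$. These bounds are summable by (8), so $m_k$ converges. Its limit is a local minimizer by part (a).

*Part (c).* If some $\Gamma_k$ vanishes, (9) gives the first alternative. Assume that none does. Differentiating (5) and changing measure to $y=z-h\sim\varphi$ yields
$$\frac{d}{dt}E_k(th)\Big|_{t=1}=\mathbb E\Big[A_k^+\,h^\top y\;\mathbf 1_{\{h^\top y>\lambda_+-\|h\|^2/2\}}\Big]+\mathbb E\Big[A_k^-\,|h^\top y|\;\mathbf 1_{\{h^\top y<-\lambda_--\|h\|^2/2\}}\Big], \tag{10}$$
where $A_k$ is evaluated at $m_k+h+y$.

For large $k$, (8) gives $G\|h_k\|\ge\Gamma_k-\Gamma_{k+1}\ge\Gamma_k/2$. Since $h_k\to0$, the maximizer is interior, and (10) at $h=h_k$ equals $h_k^\top\nabla Z(m_{k+1})/Z_k$. Both events in (10) lie in $\{\|z\|\ge R_0\}$. By (7), the first term vanishes and the second is at least $c_0\lambda_-Q(\lambda_-/\|h_k\|+\|h_k\|/2)$. Therefore
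$$\|\nabla Z(m_{k+1})\|\ge e^{-C/\|h_k\|^2}\ge e^{-C'/\Gamma_k^2}.$$
Near $m^\star$ we have $Z\le Z_\infty$. Evaluating $Z$ at $m_j+\nabla Z(m_j)/(2G)$ thus shows that $\Gamma_j\ge\|\nabla Z(m_j)\|^2/(4G)$ for large $j$. Consequently $\Gamma_{k+1}\ge e^{-C''/\Gamma_k^2}$, and $x_k=\Gamma_k^{-3}$ eventually satisfies $x_{k+1}\le e^{x_k}$. This gives the lower bound on $K(\delta)$.

Finally, let $J$ be even and $\Theta_k=\mathbb R^d$, and suppose that $m_k\ne0=m_{k+1}$. Since $\nabla Z(0)=0$, optimality forces (10) to vanish at $h=-m_k$. Its first term is nonnegative because $A_k^+(y)$ is even. Its second term is positive by (7). This contradiction shows that the iteration never lands on $0$. ∎

### A.3 Proof of Proposition 4

**Lemma 8 (Compactness and semicontinuity).** *(i) For $c,C>0$, the Gaussians $q$ with $\mathcal L_A(q)\ge c$ for some $\|A\|_{L^2(\varphi)}\le C$ lie in a compact set of nondegenerate Gaussians.*

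*(ii) If $A_n\to A$ in $L^2(\varphi)$ and $q_n\to q$, then $\limsup_n\mathcal L_{A_n}(q_n)\le\mathcal L_A(q)$.*

*(iii) If $q$ has covariance $S\prec I$, then $A\mapsto\mathcal L_A(q)$ is continuous on $L^2(\varphi)$.*

*Proof.* By (2) and Cauchy–Schwarz, $\mathcal L_A(q)\le\bar r^{3/4}\|A\|_2(\mathbb E\sqrt{r_q})^{1/2}$. If $v_i$ are the eigenvalues of $S$, then
$$\mathbb E\sqrt{r_q}=\prod_i\Big(\frac{2\sqrt{v_i}}{1+v_i}\Big)^{1/2}\exp\!\Big(-\tfrac14\mu^\top(I+S)^{-1}\mu\Big). \tag{11}$$
A positive lower bound on (11) keeps every $v_i$ away from $0$ and $\infty$, and then bounds $\mu$. This proves (i). For (ii), apply Fatou's lemma to $\bar r|A_n|-\ell(r_{q_n},A_n)\ge0$ along almost everywhere convergent subsequences. In (iii), $r_q$ is bounded, so $\ell(r_q,A)$ is uniformly Lipschitz in $A$. ∎

Let $F_1(\mu,s)$ be the value of $F$ at $\mathcal N(\mu,s^2)$ when $d=1$. By (2), $F_1\le\mu$. We first show that *$F_1$ has no critical point with $\mu>0$ and $s\ge1$*.

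*The PPO surrogate.* For such parameters, $r(0)<1$ and $r$ increases to infinity on $[0,\infty)$. Put $y=(z-\mu)/s$ and $x=\mu/s>0$, so that $z=s(y+x)$. The unclipped set is
$$\{z>0,\ r<1+\epsilon_+\}\cup\{z<0,\ r>1-\epsilon_-\}.$$
In the variable $y$, it has the form $U=(-x,t)\cup U_-$ with $U_-\subset(-\infty,-x)$. The scores of $\mu$ and $s$ are $y/s$ and $(y^2-1)/s$. A critical point therefore satisfies
$$\int_U(y+x)\,y\,\varphi\,dy=0,\qquad \int_U(y+x)(y^2-1)\,\varphi\,dy=0. \tag{12}$$
Since $y^2-1+(x-1/x)y=(y+x)(y-1/x)$, these equations imply
$$\int_U(y+x)^2(y-1/x)\,\varphi\,dy=0.$$
Hence $t>1/x$.

In the first integral of (12), $U_-$ contributes a nonnegative amount. The interval contributes $\int_{-x}^t\varphi-(t+x)\varphi(t)$, which is positive if $t\ge x$. Thus $1/x<t<x$, and in particular $x>1$.

In the second integral, $U_-\subset(-\infty,-1)$ now contributes a nonpositive amount. The interval contributes
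$$\big[(y+x)\varphi'-\varphi\big]_{-x}^t=\varphi(x)-\varphi(t)-t(t+x)\varphi(t)<0.$$
This contradicts (12).

*The SPO surrogate.* Put $v=s^2$. Then $F_1=\mu-W/(2\epsilon)$, where $W=\mathbb E[|z|(r-1)^2]$ is finite exactly when $v<2$. Let $\psi(a,b)$ be the mean absolute value of $\mathcal N(a,b)$. Completing the square in $q^2/\varphi$ gives
$$W=\chi\,\psi\Big(\frac{2\mu}{2-v},\frac v{2-v}\Big)-2\psi(\mu,v)+\psi(0,1),\qquad \chi=\frac{e^{\mu^2/(2-v)}}{\sqrt{v(2-v)}}.$$
We have $\psi(a,b)\ge2\varphi_0\sqrt b$, and $\partial_a\psi\ge0$ for $a\ge0$. The derivative $\partial_b\psi$ is the density of $\mathcal N(a,b)$ at zero. For $1\le v<2$, we also have $\partial_v\chi\ge\mu^2$. With $r_0=r(0)=v^{-1/2}e^{-\mu^2/(2v)}\le1$, it follows that
$$\partial_vW\ge2\varphi_0\mu^2+2\varphi_0r_0\Big(\frac{r_0}{(2-v)^2}-1\Big).$$
Since $\sqrt v\,(2-v)^2\le1$, the bracket is at least $e^{-\mu^2/(2v)}-1\ge-\mu^2/2$. Hence $\partial_vW\ge\varphi_0\mu^2>0$, and the point is not critical.

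*Passage to any dimension.* We have $F_1(0,1)=0$ and $\partial_\mu F_1(0,1)=1$. So the supremum of $F_1$ over $s\ge1$ is positive. By Lemma 8 it is attained, at a point with $\mu=\mu^\circ>0$. That point is not critical, so it has $s=1$ and $\partial_sF_1(\mu^\circ,1)<0$.

For a Gaussian $q$ on $\mathbb R^d$, the conditional expectation $\mathbb E_\varphi[r_q\mid z_1]$ is the ratio of the first marginals. Concavity of $\ell$ in $r$ gives
$$F(\mathcal N(\mu,S))\le F_1(\mu_1,\sqrt{S_{11}}), \tag{13}$$
with equality when $r_q$ depends only on $z_1$. Hence $F_{\rm sh}=F_1(\mu^\circ,1)$.

Let $q_s$ have mean $(\mu^\circ,0,\dots,0)$ and covariance $s^2I$. At $s=1$, its ratio depends only on $z_1$, and its score in $s$ is $(z_1-\mu^\circ)^2-1+\sum_{i\ge2}(z_i^2-1)$. The last sum has mean zero given $z_1$. Therefore
$$\frac d{ds}F(q_s)\Big|_{s=1}=\partial_sF_1(\mu^\circ,1)<0.$$
Take $q^\circ=q_s$ with $s$ slightly below $1$. ∎

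### A.4 Proof of Theorem 5

Set $\Delta_0=D_{\rm KL}(q^\circ\|\varphi)$. Because $\mathcal S$ is closed under scaling, $q^\circ$ is feasible in any coordinates that standardize $\pi_k$.

**Lemma 9 (One step).** *There are $\eta_0,\gamma\in(0,1)$ and $B\ge1$ with this property. Suppose that, in standardized coordinates, a positive multiple $A$ of $A_k$ satisfies $\|A-z_1\|_2\le\eta_0$. Then the population update $\mathcal N(\mu,S)$ has $\|\mu\|\le B$ and $\sqrt{S_{11}}\le\gamma$.*

*For finite $\Delta$ and $N\ge N_0$, with constants depending also on $\Delta$, the sampled update has $\|\mu\|\le B$ and $\mathbb E\sqrt{S_{11}}\le\gamma$.*

*Proof.* Choose $F_{\rm sh}<c_1<c_2<F(q^\circ)$. By Lemma 8, the set $\{F\ge c_1\}$ is compact. It lies in $\{S_{11}<1\}$, and hence in $\{S_{11}<\gamma_0^2\}$ for some $\gamma_0<1$.

For small $\eta_0$, the population update $q$ satisfies $\mathcal L_A(q)\ge\mathcal L_A(q^\circ)\ge c_2$. It therefore lies in a fixed compact set. Suppose that updates with $S_{11}>\gamma_0^2$ existed for a sequence $A_n\to z_1$. By Lemma 8(ii), a limit would have $F\ge c_2$ and $S_{11}\ge\gamma_0^2$, which is impossible. This proves the first claim.

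For the sampled update, $\mathcal K=\{q:D_{\rm KL}(q\|\varphi)\le\Delta\}$ is compact. Let $B$ bound $\|\mu\|$ and $\sqrt{S_{11}}$ on it, and put $\mathcal K'=\mathcal K\cap\{S_{11}\ge\gamma_0^2\}$. For $M\ge\bar r$, define
$$\ell^M(r,A)=A^+\max\{f_+(r),-M\}-A^-\min\{f_-(r),M\}\ \ge\ \ell(r,A).$$
This function is $M$-Lipschitz in $A$ and is bounded by $M|A|$. The continuous functions $F^M(q)=\mathbb E[\ell^M(r_q,z_1)]$ decrease to $F$, and $F<c_1$ on $\mathcal K'$. By compactness, we can fix $M$ so that $\max_{\mathcal K'}F^M<c_1$ and $\ell^M=\ell$ at $q^\circ$.

The uniform law of large numbers holds for integrands that are continuous in a compact parameter and have an integrable envelope (Jennrich, 1969). So, with probability tending to one as $N\to\infty$, the sample mean of $\ell^M(r_q,z_1)$ is below $c_1$ throughout $\mathcal K'$ and above $c_2$ at $q^\circ$.

The empirical advantages are a common positive multiple of $A(z^{(i)})-\bar A$, where $\bar A$ is the sample mean of $A$. Substituting $A(z^{(i)})-\bar A$ for $z^{(i)}_1$ changes each of the sample means by at most
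$$\frac MN\sum_i\big|A(z^{(i)})-\bar A-z_1^{(i)}\big|.$$
Since $\mathbb EA=0$, this quantity has expectation at most $M(\eta_0+2/\sqrt N)$. Put $p=(1-\gamma_0)/(2B)$. By Markov's inequality, for small $\eta_0$ and large $N$, the candidate $q^\circ$ beats all of $\mathcal K'$ with probability at least $1-p$. Then $\mathbb E\sqrt{S_{11}}\le\gamma_0+pB<1$. ∎

*Linearizing the advantage.* Write $u=m_k+T_kz$, where $T_kT_k^\top=\Sigma_k$ and $e^\top T_kz=-\sigma_kz_1$. Then $\|\Pi T_k\|\le\kappa\sigma_k$. Put
$$\beta_k=\frac{\sigma_k\|g\|}\tau,\qquad \zeta_k=\frac{\Lambda\kappa}{\|g\|}\max\{\|\Pi(m_k-m_0)\|,\ \kappa\sigma_k\}.$$
The Lipschitz bound on $\nabla J$ and the identity $J=J\circ\Pi$ give
$$X:=\frac{J(m_k)-J(u)}\tau=\beta_k\big(z_1+\xi(z)\big),\qquad |\xi(z)|\le\zeta_k(\|z\|+\|z\|^2).$$
Suppose $\beta_k\le1/16$ and $\zeta_k\le1$. Then $|X|\le2\beta_k(1+\|z\|^2)\le(1+\|z\|^2)/8$. Using $|e^X-1-X|\le X^2e^{|X|}$, we find that $Y=(e^X-1)/\beta_k$ satisfies $\|Y-z_1\|_2\le C_d(\beta_k+\zeta_k)$. Moreover,
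$$A_k/\beta_k=\frac{Y-\mathbb EY}{1+\beta_k\mathbb EY}.$$
Differentiation under the expectation also gives $\nabla_mV(\theta_k)=\mathbb E_{\pi_k}[(1+A_k)\nabla J(u)]$. Hence
$$\|\nabla_mV(\theta_k)-g\|\le\zeta_k\|g\|\,\mathbb E[(1+A_k)(1+\|z\|)].$$
Consequently there is $\eta_1>0$, depending only on $d$ and $\eta_0$, such that $\beta_k,\zeta_k\le\eta_1$ implies
$$\|A_k/\beta_k-z_1\|_2\le\eta_0\quad\text{and}\quad\|\nabla_mV(\theta_k)\|\ge\|g\|/2.$$

*Summing the steps.* Let $k_*\le\infty$ be the first index at which $\max\{\beta_k,\zeta_k\}>\eta_1$. For $k<k_*$, Lemma 9 gives
$$\|\Pi(m_{k+1}-m_k)\|\le B\kappa\sigma_k,\qquad \mathbb E[\sigma_{k+1}\mid\theta_0,\dots,\theta_k]\le\gamma\sigma_k.$$
Thus $\mathbb E[\sigma_k\mathbf 1_{\{k\le k_*\}}]\le\gamma^k\sigma_0$. By Markov's inequality, with probability at least $1-\alpha$,
$$\sum_{k\le k_*}\sigma_k\le C_1\sigma_0,\qquad C_1=\frac1{\alpha(1-\gamma)}.$$
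For the population iteration, all of this holds deterministically with $C_1=1/(1-\gamma)$.

Take $\eta=\eta_1/(BC_1)$. If $k_*$ were finite on this event, then (3) would give $\beta_{k_*}\le C_1\eta\le\eta_1$ and $\zeta_{k_*}\le BC_1\eta=\eta_1$, contradicting the definition of $k_*$. So $k_*=\infty$, and (4) holds with $C=BC_1$. ∎

### A.5 Proof of Theorem 7

The argument for (13) applies to any advantage that depends only on $z_1$. With full covariance, the first marginal of a maximizer therefore solves the scalar problem. So we may assume that $d=1$.

Fix $\epsilon$. By Proposition 4 and Lemma 8, the maximizers of $F_1$ form a nonempty compact set $\mathcal M\subset\{\mu>0,\ s<1\}$. As $\sigma_0\to0$, the proof of Theorem 5 gives $\sup_k\|A_k/\beta_k-z\|_2\to0$. By Lemma 8, the standardized updates $(\mu_k,s_k)$ then approach $\mathcal M$ uniformly in $k$. Since $\sigma_{k+1}=s_k\sigma_k$ and $\sigma_k\to0$,
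$$R=\sum_k\frac{\mu_k\sigma_k}{\sigma_0}=\sum_k\frac{\mu_k}{1-s_k}\cdot\frac{\sigma_k-\sigma_{k+1}}{\sigma_0}$$
is a weighted average of the ratios $\mu_k/(1-s_k)$. It suffices to evaluate $\mu/(1-s)$ for an arbitrary choice of $(\mu,s)\in\mathcal M$ as $\epsilon\to0$.

**The PPO surrogate.** Put $n=\log(1/\epsilon)$. We have $F_1=2\varphi_0\epsilon-D$, where
$$D=\int_0^\infty z\,\big[(1+\epsilon-r(z))^++(r(-z)-1+\epsilon)^+\big]\,\varphi(z)\,dz.$$
For $\mu>0$ and $s<1$, write $\log r=c+bz-pz^2$. Then
$$b=\frac\mu{s^2},\qquad p=\frac{1-s^2}{2s^2},\qquad c=\frac12\log(1+2p)-\frac{b^2}{2(1+2p)}. \tag{14}$$
Set $x=b/p$, so that $\mu/(1-s)=x(1+s)/2$.

*Step 1: a comparison point.* Take $x=\sqrt{6n}+1$ and $c=0$. By (14), this requires $x^2=(1+2p)\log(1+2p)/p^2$. That equation has a solution with $b=px=(2+o(1))/x$.

On $[0,2\epsilon/b]$, we have $r(\pm z)=1\pm(1+o(1))bz$. This interval contributes $(1+o(1))\varphi_0\epsilon^3/(3b^2)$ to $D$. For $z\ge2\epsilon/b$, we have $r(-z)\le e^{-2\epsilon}\le1-\epsilon$. Concavity of $\log r$ gives $r\ge1+\epsilon$ on $[2\epsilon/b,\,x-1]$. The remaining tail contributes at most $2\varphi(x-1)=2\varphi_0\epsilon^3$. Hence every point of $\mathcal M$ satisfies
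$$D\le(1+o(1))\,\varphi_0\,\epsilon^3n/2. \tag{15}$$
From now on, the parameters belong to a point of $\mathcal M$.

*Step 2: the parameters tend to zero.* We have $\int_0^\infty z\min\{r,1\}\varphi\ge\varphi_0-D$. By Cauchy–Schwarz and (11), the Gaussians stay in a compact set. By (15), any limit has $r\ge1$ on $(0,\infty)$ and $r\le1$ on $(-\infty,0)$. This forces $p=c=0$ in the limit, and then $b=0$ by (14). In particular, $s\to1$.

*Step 3: the upper bound on $x$.* On $[0,1]$,
$$r(z)-r(-z)=2e^{c-pz^2}\sinh(bz)\le2b'z$$
for some $b'=(1+o(1))b$. Adding the two positive parts in $D$ gives $D\ge2\int_0^1z(\epsilon-b'z)^+\varphi\,dz$. By (15), $\epsilon/b'\to0$, so this lower bound equals $(1+o(1))\varphi_0\epsilon^3/(3b^2)$. Comparing with (15) yields
$$b^2\ge(2/3-o(1))/n. \tag{16}$$

If $c>0$, then $\log r(-z)\ge c/2$ on $[0,c/2]$. If $c<0$, then $\log r(z)\le c/2$ on $[0,|c|/2]$. In either case $|c|^3=O(D)$, so $c=o(b^2)$ by (15) and (16). Now (14) gives $p=(1+o(1))b^2/2$. Therefore
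$$x=(2+o(1))/b\le(1+o(1))\sqrt{6n}.$$

*Step 4: the lower bound on $x$.* For $z\ge x+1$,
$$\log r=c-pz(z-x)\le c-b\le-b/2.$$
Thus $D\ge(b/4)\varphi(x+1)$. By (15) and (16), $(x+1)^2/2\ge3n-O(\log n)$. Together with Steps 2 and 3, this gives $\mu/(1-s)=(1+o(1))\sqrt{6n}$.

**The SPO surrogate.** At a maximizer, $W\le2\epsilon\mu$. Cauchy–Schwarz gives $\mu^2=(\mathbb E[z(r-1)])^2\le2\varphi_0W$. Hence $\mu\to0$ and $W\to0$, and Fatou's lemma forces $t:=s^2-1\to0$.

Near $(\mu,t)=(0,0)$, the function $W$ is analytic and even in $\mu$. In terms of the Hermite polynomials $H_1=z$, $H_2=z^2-1$ and $H_3=z^3-3z$,
$$r-1=\mu H_1+\tfrac12(\mu^2+t)H_2+\tfrac16(\mu^3+3\mu t)H_3+\cdots.$$
The coefficients of $\mu^2$, $t^2$ and $\mu^2t$ in $(r-1)^2$ are $H_1^2$, $H_2^2/4$ and $H_2^2/2+H_1H_3$. Using $\mathbb E|z|=2\varphi_0$, $\mathbb E|z|^3=4\varphi_0$ and $\mathbb E|z|^5=16\varphi_0$, we obtain the Taylor expansion
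$$W=\varphi_0\big(4\mu^2+\tfrac52t^2+9\mu^2t\big)+O(\mu^4+\mu^2t^2+|t|^3).$$
The optimality condition $\partial_tW=0$ gives $t=-(9/5+o(1))\mu^2$. The condition $\partial_\mu W=2\epsilon$ gives $\mu=(1+o(1))\epsilon/(4\varphi_0)$. Therefore
$$\frac\mu{1-s}=\frac{10+o(1)}{9\mu}=(1+o(1))\frac{40\varphi_0}{9\epsilon},$$
as claimed. ∎
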